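# The Price of Assignment Restrictions in the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple knapsack problem with assignment restrictions (MKAR), a bipartite graph G specifies which items may enter which knapsacks, and the assigned weight is to be maximized. We ask how much weight the restrictions themselves can cost, compared with the best packing that ignores them. We measure this loss in units of the largest capacity.

We answer the question for every graph, up to a constant factor. Let s be the largest integer such that some s items and some s knapsacks have no edge between them. The worst loss over all weights and capacities lies between s and 20s, however many items and knapsacks there are. The upper bound comes from a polynomial-time algorithm that repairs any unrestricted packing without increasing the load of any knapsack.

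We also consider m knapsacks and a random graph of density p ≤ 1/2, drawn after the weights and capacities are fixed. The worst expected loss is then Θ(min{m, 1/p + √((ln m)/p)}). For equal capacities it is Θ(min{m, 1/p}).

**Keywords:** multiple knapsack, assignment restrictions, approximation algorithms, process flexibility.

## 1 Introduction

We study the *Multiple Knapsack Problem with Assignment Restrictions* (MKAR) of Dawande, Kalagnanam, Keskinocak, Ravi and Salman [DKK+98]. An instance has items N = {1,…,n} with weights w_j > 0, knapsacks M = {1,…,m} with capacities c_i > 0, and a bipartite graph G between M and N. Item j is *admissible* to knapsack i if (i,j) is an edge. The task is to choose sets S_i ⊆ N, i ∈ M, of maximum total weight such that:

(1) no item lies in two of the sets;

(2) the weight of S_i is at most c_i;

(3) every item of S_i is admissible to i.

The problem arose in steel production, where G records which orders are compatible with which pieces of inventory. Dawande et al. prove that it is NP-hard even on very sparse graphs and give 1/2-approximation algorithms. They also study a bicriteria version that charges for the capacity of the knapsacks in use. The ratio was later raised to 1 − 1/e [NBY06], and then slightly further [FV06]. Better ratios are known when all items are small relative to their knapsacks [MMO15]. Without condition (3), the problem has a polynomial-time approximation scheme (PTAS) [CK05].

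These results compare an algorithm with the optimum for the given graph. We compare that optimum with the unrestricted one. *How much assigned weight can a given pattern of restrictions cost, and which feature of the pattern determines the cost?*

The closest earlier work concerns divisible items and goes by the name of process flexibility [JG95]. There, sparse expanders perform almost as well as the complete graph [CCTZ11], [CZZ15], and worst-case performance can be expressed through vertex covers of the graph [SW15]. That theory rests on the max-flow min-cut theorem. Rounding a flow may waste a constant fraction of every knapsack, so for indivisible items it leaves an error of order m knapsacks. We show that no such term is needed. We know of no earlier characterization for indivisible items.

Section 1.1 fixes notation and Section 1.2 lists the results. Section 2 gives the lower bounds. Section 3 treats arbitrary graphs, Section 4 treats random graphs, and Section 5 concludes. All proofs are in the Appendix.

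### 1.1 Preliminaries

Throughout, m ≥ 2, c_max is the largest capacity, and w(·) denotes total weight. We treat the graph and the numbers as separate data, so an admissible item need not fit. In algorithmic statements all inputs are rational.

A *plan* is a family P = (P_i) that satisfies (1) and (2). Its sets are *bundles*, and its *height* is max_i w(P_i). An *assignment* is a plan that also satisfies (3). We write OPT₀ for the maximum weight of a plan and OPT(G) for the maximum weight of an assignment. The *price* of G is

$$\mathrm{price}(G)=\sup_{w,c}\ \frac{\mathrm{OPT}_0-\mathrm{OPT}(G)}{c_{\max}}.$$

A *bi-hole* of size s consists of s items and s knapsacks with no edge between them [ASSW20]. Let s(G) be the largest size of a bi-hole.

In the random graph G_p, each pair is an edge independently with probability p. We always assume 0 < p ≤ 1/2. Let Λ(m,p) be the supremum of (OPT₀ − E[OPT(G_p)])/c_max over all n, all weights and all capacities. Let Λ⁼(m,p) be the same supremum over equal capacities.

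A *repair* of a plan P is an assignment S that uses only items of P and has w(S_i) ≤ w(P_i) for every i. A *partial repair* is a pair (S,P′) of an assignment and a plan, on disjoint sets of items of P, with w(S_i) + w(P′_i) ≤ w(P_i) for every i. In both cases the other items of P are *discarded*, and their weight is the *loss*.

Repairs combine in two ways. If we split every bundle into parts, the resulting plans can be repaired separately. Also, a partial repair (S,P′) followed by a repair of P′ gives a repair of P. In both cases the losses add.

### 1.2 Summary of Results

Our main result is that every graph satisfies

$$s(G)\le \mathrm{price}(G)\le 20\,s(G).$$

The upper bound is algorithmic. For every fixed ε > 0 it yields, in polynomial time, an assignment of weight at least (1 − ε)OPT₀ − 20 s(G)c_max. This gives ratio 1 − ε − o(1) whenever s(G)c_max = o(OPT₀), with no assumption that items are small. It does not improve the worst-case ratio over all instances. A repair never opens a new knapsack, so it also never increases the utilized capacity.

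For random graphs with p ≤ 1/2 we prove

$$\Lambda(m,p)=\Theta\Big(\min\Big\{m,\ \frac1p+\sqrt{\frac{\ln m}{p}}\Big\}\Big),\qquad \Lambda^{=}(m,p)=\Theta\Big(\min\Big\{m,\ \frac1p\Big\}\Big).$$

For example, suppose that each pair is forbidden by a fair coin toss. With equal capacities, the expected cost is at most a constant number of knapsacks on every instance. With arbitrary capacities, the worst expected cost is of order √(ln m) knapsacks.

## 2 Lower Bounds

A bi-hole is costly when nearly all the weight and capacity are placed on it.

**Theorem 1** *Every graph has price(G) ≥ s(G). For every s ≥ 1 there is a graph with s(G) = s and price(G) ≥ 2s.*

When the graph is drawn last, the weights cannot be aimed at a bi-hole. Two obstacles remain. Small items may have too few knapsacks left for them, and a bi-hole may fall by chance on items and knapsacks of neighboring sizes.

**Theorem 2** *For p ≤ 1/2 we have Λ(m,p) ≥ Λ⁼(m,p) ≥ min{m, 1/p}/16. If also p ≥ 1/ln m, then Λ(m,p) ≥ √((ln m)/p)/16.*

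## 3 Repairing a Plan under Arbitrary Restrictions

In this section s = s(G). We assume s ≥ 1, since otherwise G is complete. The only property of G that we use is that any s + 1 items and any s + 1 knapsacks have an edge between them.

### 3.1 One Item per Knapsack

**Definition 3.1** *Let i₁,…,i_k be distinct knapsacks and j₁,…,j_k distinct items. An ordered matching is a matching in G that uses only edges (i_a, j_b) with a ≤ b. The deficiency of the two lists is k minus the maximum size of an ordered matching.*

Suppose a plan has height at most h and at most one item in each bundle. List its items by non-increasing weight, and list their knapsacks in the same order. Every ordered matching is then a repair. A maximum one loses at most h times the deficiency.

**Lemma 3** *Any two such lists have deficiency at most 2s.*

### 3.2 Halving the Height

We could apply Lemma 3 to the heaviest items of all bundles, then to the second heaviest, and so on. The resulting bounds form a harmonic series, which diverges. Instead we halve the height h at a cost of O(sh) and iterate. Moving items into the places of heavier ones, and iterating on a residual instance, are ideas from bin packing [FL81], [KK82].

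We use the following bookkeeping. To *open a pool of size Q* in a plan R, give each knapsack i *room* w(R_i) and discard the Q heaviest bundles. Their knapsacks form the *pool*. Every other knapsack is the *carrier* of its bundle. If m ≤ Q, everything is discarded and nothing remains to be done.

To *send* an item j of a carried set to knapsack i, remove j from the set, reduce the room of i by w_j, and make i the carrier of the rest of the set, even if the rest is empty. We maintain this invariant:

> **(I)** The pool has Q members, and every other knapsack carries exactly one set. Each carrier has room at least the weight of its set. Each pool member has room at least the weight of the heaviest carried set.

If the items of each bundle are drawn as consecutive intervals, this is the bookkeeping behind the familiar greedy list coloring of interval graphs.

**Algorithm Halve** (input: a plan P of height h > 0)

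*Phase 1: Classification.*

(1) Call an item of P *large* if it weighs more than h/2. Number the other items of P so that w₁ ≤ … ≤ w_{n′}.

(2) For 0 ≤ t ≤ n′, let L_t be the number of bundles that contain weight at least h/2 from the items 1,…,t.

(3) Choose the least t such that t = n′ or L_t w_{t+1} ≥ 2sh. Call the items 1,…,t *small* and the items t+1,…,n′ *medium*. Call the L = L_t knapsacks counted by L_t *fine*.

*Phase 2: Large items.* Repair the plan formed by the large items with a maximum ordered matching.

*Phase 3: Medium items.* Skip this phase if t = n′. Otherwise put τ = w_{t+1} and open a pool of size 2s in the plan formed by the medium items. While some carried set is nonempty:

(1) Let x be the largest weight of a carried set. The *batch* consists of the carried sets of weight greater than x − τ, listed by non-increasing weight. Pick one item from each.

(2) Find a maximum ordered matching between the carriers of the batch and the picked items, both listed in this order.

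(3) Send each matched item to its partner, and assign it there. Send the unmatched items to distinct pool members, and call these items *misplaced*.

(4) Replace the pool members just used by the unmatched carriers.

*Phase 4: Misplaced and small items.*

(1) Remove all misplaced items, and remove all small items from the fine knapsacks. Let r_i be the weight removed from knapsack i. This is the space available in i for the rest of the phase.

(2) Find a maximal matching in G between the misplaced items and the fine knapsacks, and assign items along it.

(3) Assign each removed small item, in turn, to any admissible knapsack that still has space for it. Discard all removed items that remain unassigned.

Output the assignment S obtained, together with the plan P′ formed by the small items of the knapsacks that are not fine.

The choice of t balances two needs. There are enough fine knapsacks to offer one to each misplaced item. There are also so few of them that we can afford to waste the weight of one small item in each.

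**Lemma 4** *Algorithm Halve runs in polynomial time. It returns a partial repair (S,P′) with loss at most 10sh, and P′ has height less than h/2.*

### 3.3 Repeated Halving

**Theorem 5** *Given any graph G and any plan of height h, a repair with loss at most 20 s(G)h can be found in deterministic polynomial time, without knowing s(G). Hence s(G) ≤ price(G) ≤ 20 s(G).*

The theorem bears on both objectives of [DKK+98].

**Corollary 6** *For every fixed ε > 0, an assignment of weight at least (1 − ε)OPT₀ − 20 s(G)c_max can be found in polynomial time. Also, any plan of weight T and utilized capacity C can be turned in polynomial time into an assignment of weight at least T − 20 s(G)c_max and utilized capacity at most C.*

It also determines how cheap a sparse graph can be.

**Corollary 7** *Let d be sufficiently large, and let n = m be sufficiently large in terms of d. Among graphs in which each item is admissible to at most d knapsacks, the least price lies between m(ln d)/(2d) and 160m(ln d)/d.*

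## 4 Random Restrictions

We now fix the plan before drawing G_p. Theorem 5 is then too pessimistic: as n grows with m and p fixed, s(G_p) tends to m. The bounds in this section do not depend on n. The algorithms are randomized and are given p. We have not optimized the constants.

### 4.1 Arbitrary Capacities

We begin with the counterpart of Lemma 3. Ordered matchings are closely related to path covers of acyclic digraphs, and the two scales below are familiar from the work of Bollobás and Brightwell on the width of random graph orders [BB95]. Width bounds the path cover number only from below, so we give a direct proof.

**Lemma 8** *Two lists chosen independently of G_p have expected deficiency at most 21/p + 5√((ln m)/p).*

For the halving step we send items one at a time. An item sent to a knapsack where it is not admissible may stay there as *pending*, to be handled in the next round. The algorithm protects the knapsacks with the most pending weight, while keeping the destination of each item exactly uniform on the pool.

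**Algorithm Random Halve** (input: a plan of height at most h whose items weigh at most u)

*Phase 1.* Split the items heavier than h/4 into three plans with at most one item per bundle. Repair each with a maximum ordered matching.

*Phase 2.* Put

$$v=\min\{u,h/4\},\qquad k=\Big\lceil \frac8p+\sqrt{\frac{8v\ln m}{hp}}\Big\rceil,\qquad \eta=(1-p)^k .$$

Open a pool of size 2k in the plan formed by the other items. While some carried set is nonempty:

(1) Let j be the lowest-numbered item of the heaviest carried set. Break ties between sets by the index of their original bundle.

(2) Let F consist of the k pool members with the most pending weight, and let U consist of the other k.

(3) If j has a neighbor in F, then with probability 1/(2(1 − η)) choose a uniformly random such neighbor as the *host* of j.

(4) If no host has been chosen, choose a uniformly random neighbor of j in U. If there is none, choose a uniformly random member of U.

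(5) Send j to its host. The former carrier replaces the host in the pool.

(6) If j is admissible to its host, assign it there. Otherwise, make it pending there if the host's pending weight is at most h/4, and discard it if not.

Output the assignment S and the plan P′ of pending items.

**Lemma 9** *Suppose the input plan is chosen independently of G_p. Then Random Halve returns a partial repair in which P′ has height at most h/2. Its expected loss is at most 82h/p + 36√(uh(ln m)/p).*

To iterate, we split G_p into independent random graphs whose densities decrease more slowly than the heights.

**Theorem 10** *Let P be a plan of height at most h whose items weigh at most u, chosen independently of G_p. A randomized polynomial-time algorithm finds a repair of P with expected loss at most*

$$\frac{1000\,h}{p}+400\sqrt{\frac{uh\ln m}{p}}.$$

*Consequently Λ(m,p) = Θ(min{m, 1/p + √((ln m)/p)}) for p ≤ 1/2.*

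### 4.2 Equal Capacities

When capacities are equal, we may first permute whole bundles so that their heaviest items become admissible. The remaining items are light enough for the factor u in Theorem 10 to cancel the logarithm.

**Theorem 11** *Let all capacities equal c, and let P be a plan chosen independently of G_p. A randomized polynomial-time algorithm finds an assignment of expected weight at least w(P) − O(c/p) that uses no more knapsacks than P. Consequently Λ⁼(m,p) = Θ(min{m, 1/p}) for p ≤ 1/2.*

The relative loss is therefore governed by d = pm, the expected number of knapsacks to which an item is admissible.

**Corollary 12** *For equal capacities, p ≤ 1/2 and d = pm ≥ 1, every instance satisfies E[OPT(G_p)] ≥ (1 − O(1/d))OPT₀. The order 1/d is best possible.*

## 5 Conclusions

Up to a constant factor, the largest bi-hole determines how much weight a pattern of assignment restrictions can cost. The best constant in the upper bound lies between 2 and 20, and we leave its value open. For random restrictions we found the order of the worst expected loss, both for arbitrary and for equal capacities.

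Both halving algorithms use the fact that the value of an item is its weight. We do not know whether the same bounds hold for arbitrary profits, with the loss measured in units of the most profitable bundle.

## 6 Appendix

**Proof of Theorem 1** Assume s(G) ≥ 1 and take a largest bi-hole. Give its items weight 1 and its knapsacks capacity 1. Set all other weights and capacities to ε < 1. Then OPT₀ ≥ s(G). No item of weight 1 can be assigned, so OPT(G) ≤ nε. Now let ε → 0.

For the second statement, take n = m = 2s and make j admissible to i exactly when j < i. Nonempty sets X of items and Y of knapsacks have no edge between them exactly when max Y ≤ min X. Hence s(G) = s. Choose w_i = c_i strictly decreasing in (1 − ε, 1]. No admissible item fits, whereas OPT₀ ≥ 2s(1 − ε). □

**Proof of Theorem 2** Let t = min{m, ⌊1/(2p)⌋}, so that t ≥ min{m, 1/p}/4. Take unit capacities, m − t items of weight 1, and 8mt light items of weight 1/(8m). Then OPT₀ = m.

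Let X_i be the weight of the light items admissible to knapsack i. It has mean tp ≤ 1/2 and variance at most tp/(8m) ≤ 1/(16m). Therefore

$$E[\max_i X_i]\le \tfrac12+\Big(\sum_i \operatorname{Var}X_i\Big)^{1/2}\le \tfrac34 .$$

In any assignment at least t knapsacks hold no item of weight 1, so OPT(G_p) ≤ m − t + t·max_i X_i. The expected loss is at least t/4, which proves the first bound.

Now let 1/ln m ≤ p ≤ 1/2, and put k = ⌊½√((ln m)/p)⌋. Since (ln m)/p ≥ 4, we have k ≥ ¼√((ln m)/p). Also k ≤ (ln m)/2 ≤ √m/2.

Take n = m and choose w_i = c_i strictly decreasing in (1/2, 1]. A plan can hold all the items. Each knapsack holds at most one item, and item j fits only in knapsacks i ≤ j.

Choose ⌊m/k⌋ ≥ √m disjoint intervals of k consecutive indices. The items and knapsacks indexed by a given interval form a bi-hole with probability

$$(1-p)^{k^2}\ge e^{-2pk^2}\ge m^{-1/2}.$$

These events are independent, so with probability at least 1 − 1/e > 1/2 one of them occurs, say for {a+1,…,a+k}. The first a + k items can then use only the first a knapsacks, and weight at least k/2 is lost. The expected loss is at least k/4. □

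**Proof of Lemma 3** Identify both lists with {1,…,k}, and let D be the deficiency. By König's theorem there are sets X of items and Y of knapsacks with |X| + |Y| = k + D and with no edge (a,b) such that a ∈ Y, b ∈ X and a ≤ b.

As sets of indices, X and Y share at least D elements. Suppose D ≥ 2s + 1, and take common indices z₁ < … < z_{2s+1}. The knapsacks z₁,…,z_{s+1} and the items z_{s+1},…,z_{2s+1} form a bi-hole of size s + 1, a contradiction. □

**Proof of Lemma 4** Each bundle has at most one large item, so Phase 2 loses at most 2sh by Lemma 3. Phase 3 discards items only when it opens the pool, and so loses at most 2sh. We prove three claims.

*Claim 1: Phase 3 can be carried out and maintains (I). Each batch lowers the largest carried weight by at least τ.*

*Proof of Claim 1:* The invariant holds when the pool is opened. Every medium item weighs at least τ, so x ≥ τ and the sets in the batch are nonempty. By Lemma 3 at most 2s picked items are unmatched, so the pool is large enough. Equally many carriers are unmatched, so the pool keeps its size.

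A matched item goes to the carrier of a set at least as heavy as its own. An unmatched item goes to a knapsack with room at least x. In both cases the receiver has room for the item together with the rest of its set, and it receives no other item of this batch.

Each set in the batch loses weight at least τ, and all other sets already weigh at most x − τ. So afterwards every carried set weighs at most x − τ. The knapsacks that join the pool have room greater than x − τ, and (I) is preserved.

*Claim 2: At most L items are misplaced. If L ≥ 1, then L w_t ≤ 2sh + h/2.*

*Proof of Claim 2:* If t = n′, no item is misplaced. Otherwise, by Claim 1 there are at most h/τ batches. They misplace at most 2sh/τ items, and this is at most L by the choice of t.

If L ≥ 1, then t ≥ 1, and the minimality of t gives L_{t−1}w_t < 2sh. Item t lies in only one bundle, so L ≤ L_{t−1} + 1. The claim follows because w_t ≤ h/2.

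*Claim 3: Phase 4 respects the spaces r_i and loses at most 6sh.*

*Proof of Claim 3:* If L = 0, nothing is removed. Let L ≥ 1. A misplaced item weighs at most h/2 and a fine knapsack has r_i ≥ h/2, so step (2) is feasible. Step (3) is feasible by construction.

By Claim 2, step (2) leaves at least as many fine knapsacks unmatched as misplaced items. By maximality there is no edge between these two unmatched sets. Hence at most s misplaced items are discarded. If at most s small items are discarded too, the loss is at most 2s·h/2 = sh.

Suppose instead that more than s small items are discarded. A knapsack that ends with unused space at least w_t had space for each of them, so it is adjacent to none of them. There are therefore at most s such knapsacks, and each has r_i ≤ w(P_i) ≤ h.

Only fine knapsacks and receivers of misplaced items have r_i > 0. By Claim 2 there are at most 2L of these. The sum of the r_i equals the weight removed, so the loss equals the total unused space. It is therefore at most

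$$sh+2Lw_t\le sh+4sh+h\le 6sh .$$

This proves Claim 3.

The total loss is at most 2sh + 2sh + 6sh = 10sh. In each knapsack, Phase 2 uses at most the space of its original large items, and Phase 3 uses at most the space of its original medium items. Phase 4 uses only space that it has vacated. Thus (S,P′) is a partial repair.

By the definition of a fine knapsack, P′ has height less than h/2. Each batch removes at least one item from the carried sets, so the running time is polynomial. □

**Proof of Theorem 5** If G is complete, return the plan. Otherwise, suppose first that s = s(G) is known. Apply Halve to the plan, then to the remaining plan, and so on until no item remains. Each call has P′_i ⊆ P_i for all i and removes an item from the heaviest bundle, so there are at most n calls. By Lemma 4 the total loss is at most

$$10s\,(h+h/2+h/4+\cdots)=20sh.$$

If s(G) is unknown, run this procedure for each s = 1,…,min{m,n}. Abandon a run if some batch has more unmatched items than the pool has members. Every completed run gives a repair, because the feasibility argument uses the value of s nowhere else. Return the heaviest of these repairs.

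Applying the result to an optimal plan, whose height is at most c_max, gives price(G) ≤ 20 s(G). Theorem 1 gives the lower bound. □

**Proof of Corollary 6** For fixed ε > 0, the algorithm of [CK05] finds a plan of weight at least (1 − ε)OPT₀ in polynomial time. Apply Theorem 5 to it. For the second statement, note that a knapsack that is empty in a plan is empty in every repair of that plan. □

**Proof of Corollary 7** Corollary 1.1 of [ASSW20] states that, for such d and m, the minimum of s(G) over these graphs lies between m(ln d)/(2d) and 8m(ln d)/d. Apply Theorem 5. □

**Proof of Lemma 8** Put q = 1 − p. Identify both lists with {1,…,k}, where k ≤ m. Keep only the edges from a knapsack a to an item b with a ≤ b. Let D, X and Y be as in the proof of Lemma 3.

For 0 ≤ t ≤ k, put Y′ = Y ∩ [1,t] and X′ = X ∩ (t,k]. As t grows, |Y′| − |X′| moves from a nonpositive to a nonnegative value in steps of at most 2. Choose t so that the two sizes differ by at most 1, and put σ = |X′| + |Y′|.

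Let α be the number of items in [1,t] with a neighbor in Y′. Let β be the number of knapsacks in (t,k] with a neighbor in X′. Then

$$|X|\le |X'|+t-\alpha,\qquad |Y|\le |Y'|+k-t-\beta,$$

and so D + α + β ≤ σ. Thus, if D ≥ z, there is a triple (t,X′,Y′) such that:

- the sizes of X′ and Y′ differ by at most 1, and their sum σ is at least z;
- no edge joins Y′ to X′;
- α + β ≤ σ.

For a fixed triple, the second condition, the variable α and the variable β depend on three disjoint sets of pairs. By Markov's inequality, the last two conditions hold together with probability at most

$$q^{|X'||Y'|}\;2^{\sigma}\;E[2^{-\alpha}]\;E[2^{-\beta}].$$

*Claim: For fixed t and ℓ, the sum of E[2^{−α}] over all Y′ ⊆ [1,t] of size ℓ is at most e^{5/(2p)}. The same holds for the sum of E[2^{−β}] over all X′ ⊆ (t,k] of size ℓ.*

*Proof of Claim:* Write Y′ = {y₁ < … < y_ℓ} and y_{ℓ+1} = t + 1. The gaps g_r = y_{r+1} − y_r ≥ 1 determine Y′. Each item in [y_r, y_{r+1}) has r potential neighbors in Y′. Hence

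$$E[2^{-\alpha}]=\prod_{r=1}^{\ell}\Big(\frac{1+q^r}{2}\Big)^{g_r}.$$

Summing over all positive gaps gives at most ∏_{r≥1} (1 + q^r)/(1 − q^r). The logarithm of this product is

$$\sum_{l\text{ odd}}\frac{2}{l\,(q^{-l}-1)}\le\sum_{l\text{ odd}}\frac{2}{p\,l^2}=\frac{\pi^2}{4p}\le\frac{5}{2p}.$$

Reversing the order of the indices gives the statement for β. This proves the claim.

Let σ ≥ z ≥ 20/p. Then |X′||Y′| ≥ (σ² − 1)/4 ≥ σ²/5. Also 2^σ e^{5/p} ≤ e^σ and pσ²/10 ≥ 2σ. There are k + 1 choices of t, and at most two pairs of sizes for each σ. Therefore

$$\Pr[D\ge z]\le 2(k+1)\sum_{\sigma\ge z}e^{\sigma-p\sigma^2/5}\le 2(k+1)\,e^{-pz^2/10}\sum_{\sigma\ge20}e^{-\sigma}\le m\,e^{-pz^2/10}.$$

For z = 20/p + √(20(ln m)/p), this is at most 1/m. Since D ≤ m, we obtain E[D] ≤ z + 1 ≤ 21/p + 5√((ln m)/p). □

**Proof of Lemma 9** Phase 1 has items to process only if u > h/4, and then h ≤ 2√(uh). By Lemma 8 its expected loss is at most

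$$63h/p+30\sqrt{uh(\ln m)/p}.$$

In Phase 2 we have η ≤ e^{−pk} ≤ e^{−8}, so step (3) uses a valid probability. Each item comes from the heaviest carried set. Its host therefore has room for that whole set, and the former carrier has enough room to join the pool. Thus (I) is maintained.

In particular, the output is a partial repair, and each knapsack hosts total weight at most h. By step (6), the pending weight of a knapsack never exceeds h/4 + v ≤ h/2.

It remains to bound the weight discarded in step (6). The order in which items are processed depends only on the input plan. Call an item *marked* if it has no neighbor in U when it is processed. An item that is not admissible to its host is marked, and its host lies in U.

*Claim 1: The items are marked independently, each with probability η, and the marks are independent of the entire sequence of hosts.*

*Proof of Claim 1:* Condition on everything that happened before item j is processed. The edges at j have not yet been examined, so j is marked with probability η.

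Step (3) chooses a host with probability exactly 1/2. By symmetry this host is uniform on F. That step does not depend on the edges between j and U. If it chooses no host, then step (4) chooses a host that is uniform on U, whether we condition on j being marked or on j being unmarked.

So, given the past, the host is uniform on the pool and independent of the mark. The pool is determined by the earlier hosts alone. Multiplying these conditional probabilities over all steps proves the claim.

*Claim 2: Each item is discarded in step (6) with probability at most 1/m.*

*Proof of Claim 2:* Condition on the sequence of hosts. Let Z_i be the total weight of the marked items that knapsack i hosts during the whole phase. By Claim 1 the Z_i are independent. Each is a sum of independent terms in [0,v] and has mean at most ηh.

For such a sum Z, and for y ≥ μ ≥ E[Z], the Chernoff bound gives Pr[Z ≥ y] ≤ (eμ/y)^{y/v}. With κ = h/(4v) ≥ 1, we obtain

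$$\Pr[Z_i>h/4]\le(4e\eta)^{\kappa}.$$

Suppose j is discarded. Its host lies in U and has pending weight greater than h/4. By the choice of F, so do all k members of F. Pending items are marked, so at least k members of the current pool have Z_i > h/4.

The conditioning fixes this pool of 2k knapsacks. The probability that j is discarded is therefore at most

$$\binom{2k}{k}(4e\eta)^{\kappa k}\le(16e\eta)^{\kappa k}\le e^{-\kappa pk^2/2}\le\frac1m .$$

Here we used 16eη ≤ e^{4−pk} ≤ e^{−pk/2} and k² ≥ 8v(ln m)/(hp). This proves Claim 2.

The plan weighs at most mh, so step (6) loses at most h in expectation. Opening the pool loses at most 2kh. Phase 2 thus has expected loss at most

$$(2k+1)h\le 19h/p+6\sqrt{uh(\ln m)/p}.$$

Adding the loss of Phase 1 completes the proof. □

**Proof of Theorem 10** Let R = ⌈log₂ m⌉. For 0 ≤ r < R, put h_r = 2^{−r}h and p_r = (p/4)(3/4)^r. Then p′ = 1 − ∏_r(1 − p_r) satisfies p′ ≤ ∑_r p_r ≤ p.

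Keep each edge of G_p with probability p′/p. For each kept edge, draw a vector of independent Bernoulli(p_r) bits, conditioned on not all being zero. Put the edge in H_r if bit r is 1. The graphs H_r are then independent subgraphs of G_p, and H_r is distributed as G_{p_r}.

In round r, apply Random Halve to the remaining plan, using the graph H_r and the parameters h_r, u and p_r. This plan depends only on earlier rounds, so Lemma 9 applies. After the last round, discard what remains, which weighs at most m·2^{−R}h ≤ h.

We have

$$\sum_r\frac{h_r}{p_r}\le\frac{12h}{p},\qquad \sum_r\sqrt{\frac{h_r}{p_r}}\le\frac{2\sqrt{h/p}}{1-\sqrt{2/3}}\le11\sqrt{\frac hp}.$$

The expected loss is therefore at most h + 984h/p + 396√(uh(ln m)/p), which is within the stated bound.

For the upper bound on Λ, take an optimal plan and u = h = c_max, and note that Λ ≤ m trivially. Theorem 2 gives the matching lower bound, because √((ln m)/p) ≥ 1/p exactly when p ≥ 1/ln m. □

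**Proof of Theorem 11** Let K = ⌊(ln m)/(2 ln(1/p))⌋. The *head* of a bundle consists of its K heaviest items, or of all its items if it has fewer. The other items form its *tail*.

Join a bundle to a knapsack if its whole head is admissible there. In this auxiliary m × m bipartite graph the edges are independent, and each has probability at least p^K ≥ m^{−1/2}.

If there is no perfect matching, then by Hall's theorem some a bundles and some m − a + 1 knapsacks have no edge between them. Put b = min{a, m − a + 1}. For a given a there are at most m^{2b} choices of the two sets, and each choice spans at least bm/2 pairs. So the probability that there is no perfect matching is at most

$$2\sum_{b\ge1}\big(m^2e^{-\sqrt m/2}\big)^b .$$

This is at most 1/m once m exceeds an absolute constant m₀. If there is no perfect matching, output the empty assignment. For every m, this contributes at most m₀c to the expected loss.

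Otherwise, move each bundle to its matched knapsack and assign its head there. The tails form a plan of height at most c. Every tail item weighs at most

$$u=\frac{c}{K+1}\le\frac{2c\ln(1/p)}{\ln m}.$$

No edge at a tail item has been examined, so Theorem 10 applies to this plan. Since 2 ln x ≤ x for all x > 0, the expected loss of its repair is at most

$$\frac{1000c}{p}+400c\sqrt{\frac{2\ln(1/p)}{p}}\le\frac{1400c}{p}.$$

The repair uses only the space of the tails, so together with the heads it forms an assignment. Only knapsacks matched to nonempty bundles are used. The statement about Λ⁼ now follows from Theorem 2 and the trivial bound Λ⁼ ≤ m. □

**Proof of Corollary 12** If OPT₀ ≥ mc/4, the bound follows from Theorem 11.

Otherwise, take an optimal plan and merge nonempty bundles of weight at most c/2 in pairs, until at most one such bundle remains. Fewer than m/2 bundles weigh more than c/2. So at least ⌊m/2⌋ ≥ m/3 knapsacks are now empty. Give every knapsack room c and let the empty ones form the pool. Then (I) holds, and nothing has been discarded.

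Repeatedly take an item from the heaviest carried set. If it is admissible to some pool member, send it there, assign it, and let the former carrier replace that member in the pool. Otherwise discard it. This maintains (I). The edges at an item are first examined when it is processed, so it is discarded with probability at most e^{−d/3} ≤ 3/d.

Finally, the first instance in the proof of Theorem 2 has OPT₀ = m. When d ≥ 1, its expected loss is at least 1/(16p) = OPT₀/(16d). □
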